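# Convex contractive autoencoders on closed manifolds: score bias $\sigma^6$ is attainable, and optimal when a Pontryagin form is nonzero

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric contractive autoencoder of Jang et al. (2023), with penalty weight $\sigma^2$, estimates the score of manifold-valued data with bias $O(\sigma^2)$. We ask how far this can be improved by redesigning the autoencoder. We allow any reconstruction error and any convex Jacobian penalty that sees the Jacobian only through the pull-back metric, subject to smoothness and nondegeneracy conditions. The score may be read off by any smooth function of $\sigma^2$, the input and its reconstruction. For the population objective and smooth positive densities, we construct an autoencoder with $L^2$ bias $O(\sigma^6)$ on every closed Riemannian manifold. We prove that no autoencoder in the class does better for all densities if a Pontryagin form is nonzero. This covers generic metrics in dimension at least four, and every metric on the shape space of four or more planar landmarks. In contrast, the bias can be removed entirely, for small positive $\sigma$, on round spheres and on all closed surfaces. The same holds for positive-definite matrices and normal distributions when the log-density has bounded gradient and Hessian.

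## 1 Introduction

An autoencoder that is penalized for its sensitivity to the input learns to move points toward regions of higher density. Alain & Bengio (2014) showed that, with penalty weight $\sigma^2$, the displacement divided by $\sigma^2$ equals the score up to $O(\sigma^2)$. Jang et al. (2023) obtained the same order on Riemannian manifolds with their geometric reconstruction contractive autoencoder (GRCAE). Decreasing $\sigma$ reduces this bias, but it also shrinks the displacement that a network must resolve. It is therefore natural to look for penalties whose bias has higher order.

Recent work on curved spaces has concentrated on denoising. Rawal (2026) computes the $\sigma^2$ term in the bias of denoising score matching under ambient noise. Jaffe et al. (2026) give a Tweedie formula for the score of the noise-smoothed density. Bias can also be reduced by extrapolating across several noise levels (e.g., Leban, 2025), or avoided by using score matching (Hyvärinen, 2005; Mardia et al., 2016) in place of a contractive penalty. For the reconstruction map of a single contractive autoencoder on a curved space, we know of no earlier bound better than $O(\sigma^2)$, and of no lower bound that holds across penalties.

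The answer turns out to depend on topology. Consider shapes of labeled points in the plane (Kendall, 1984). Shapes of three points form a two-sphere, and there a contractive autoencoder can return the score exactly. Shapes of four points form $\mathbb{CP}^2$, and there the best possible bias in our class has order $\sigma^6$. Both statements hold for every Riemannian metric.

Our class, defined in Section 2, consists of population objectives with convex penalties and pointwise readouts. For smooth positive densities we prove the following.

- Bias $O(\sigma^6)$ is attainable on every closed manifold (Theorem 1).
- Bias $o(\sigma^6)$ for all densities forces the metric to agree to second order, at each point, with a conformal multiple of a Hessian metric. All Pontryagin forms must then vanish (Theorems 2 and 3).
- For small $\sigma$, zero bias is attainable on round spheres and closed surfaces. With bounded gradient and Hessian of the log-density, it is also attainable on the spaces $\mathrm P(n)$ and $\mathrm N(n)$ used by Jang et al. (Theorems 4 and 5).

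Several ingredients come from elsewhere. Scarvelis & Solomon (2024) use the Jacobian nuclear norm to regularize Euclidean denoisers, and Bonsante et al. (2023) study it as an energy of maps between manifolds. Our comparison arguments are calibrations in the spirit of Harvey & Lawson (1982), and they use Hyvärinen's integration by parts. That Hessian metrics have vanishing Pontryagin forms is due to Amari & Armstrong (2014). The main new step is to derive a conformally Hessian structure from the accuracy of an arbitrary autoencoder in the class.

Section 2 defines the class, Section 3 states the upper and lower bounds, and Section 4 treats particular data spaces. Proofs are in the appendices.

## 2 Contractive autoencoders for non-Euclidean data

Except in Section 4.2, $\mathcal M$ is a closed connected smooth manifold of dimension $m$ with Riemannian metric $g$, written $G$ in local coordinates. The data distribution $\mu$ has a smooth positive density $\rho_g$ with respect to Riemannian volume. We put $f=\log\rho_g$, so that the geometric score is $df$. Throughout, $t=\sigma^2$, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

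We consider objectives
$$
J_t(r)=\int_{\mathcal M}\Big(c(x,r(x))+t\,W(t,x,r(x),dr_x)\Big)\,d\mu(x) \tag{1}
$$
over Lipschitz maps $r:\mathcal M\to\mathcal M$. A *contractive scheme* consists of three components, none of which may depend on $\rho_g$.

**Reconstruction error:** The function $c$ is continuous, and smooth near the diagonal. It satisfies $c(x,x)=0$ and $c(x,y)\ge a\,\mathrm{dist}(x,y)^2$ for some $a>0$.

**Contractive regularization:** The function $W(t,x,y,A)$ is defined for $t\in[0,1]$ and linear maps $A:T_x\mathcal M\to T_y\mathcal M$. It is continuous, bounded below and convex in $A$. It satisfies
$$
W(t,x,y,OA)=W(t,x,y,A)\quad\text{for every linear isometry }O\text{ of }T_y\mathcal M. \tag{2}
$$
Near the points $(0,x,x,I)$ it is smooth, and at these points the matrix $\partial W/\partial A$ is invertible.

Condition (2) says that $W$ sees $A$ only through the pull-back metric $A^\top G(y)A$. In other words, it measures how much $r$ stretches perturbations of the input.

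**Readout:** A smooth map $\Psi(t,x,y)\in T_x^*\mathcal M$ gives the score estimate $\Psi(t,x,r(x))/t$. Its error is
$$
\mathrm{Err}_t(r)=\big\|\,t^{-1}\Psi(t,\cdot,r(\cdot))-df\,\big\|_\mu . \tag{3}
$$
The square of (3) is the population version of the estimation error used by Jang et al. (2023).

Up to an overall factor, the GRCAE is the case $c=\frac12\mathrm{dist}^2$ and $W=\frac12\|A\|_F^2$. The class also contains all Schatten $p$-norm penalties with $1\le p<\infty$. It allows anisotropic weights and curvature-dependent corrections to the loss and the readout.

We do not assume that minimizers exist or are smooth. A family $(r_t)$ is *optimal* if $J_t(r_t)-\inf J_t=O(t^j)$ for every $j$. Such families always exist.

**Definition 1.** A scheme has *order $k$* if $\mathrm{Err}_t(r_t)=O(\sigma^{2k})$ for every smooth positive $\rho_g$ and every optimal family. It is *exact* if, for every such $\rho_g$ and all sufficiently small $t>0$, the objective $J_t$ has a unique minimizer and this minimizer has error zero.

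## 3 The optimal order of the bias

### 3.1 A regularizer with bias $\sigma^6$

Let $V(x,y)\in T_x\mathcal M$ be a $C^1$ field. Write $d_yV:T_y\mathcal M\to T_x\mathcal M$ for its derivative in $y$, and $\mathrm{div}_xV$ for its divergence with $y$ fixed. Applying the divergence theorem to $\rho_g(x)V(x,r(x))$ gives
$$
\int_{\mathcal M}\big(\mathrm{Tr}(d_yV\,dr)+\mathrm{div}_xV+df(V)\big)\,d\mu=0, \tag{4}
$$
where all terms are evaluated at $y=r(x)$.

For smooth $V$ with $d_yV=I$ on the diagonal, define
$$
W_V(x,y,A)=\|A\,d_yV\|_*+\mathrm{div}_xV. \tag{5}
$$
Here $\|\cdot\|_*$ is the sum of the singular values of an endomorphism of $T_y\mathcal M$. The second term does not involve $A$ and acts as a small correction to the reconstruction error. The nuclear norm is convex, invariant under isometries and smooth at invertible matrices. Its derivative at $I$ is the trace. Hence $W_V$ meets the conditions of Section 2.

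Put $\mathrm{gap}(X)=\|X\|_*-\mathrm{Tr}\,X$. By the singular value decomposition, $\mathrm{gap}(X)\ge0$, with equality exactly when $X$ is symmetric positive semidefinite. By (4), the objective with penalty $W_V$ equals
$$
J_t(r)=\int_{\mathcal M}\big(c-t\,df(V)\big)\,d\mu+t\int_{\mathcal M}\mathrm{gap}(dr\,d_yV)\,d\mu . \tag{6}
$$
The first term can be minimized pointwise, and its minimizer encodes the score. Any bias therefore comes from the second term.

**Theorem 1.** *Let $\mathcal M$ be any closed Riemannian manifold, and let $V$ be smooth with $V(x,y)=\mathrm{Log}_xy$ near the diagonal. Take $c=\frac12\mathrm{dist}^2$, $W=W_V$ and $\Psi=g(V,\cdot)$. For every smooth positive $\rho_g$ there is a constant $C$ such that, for all sufficiently small $\sigma$ and every Lipschitz $r$,*
$$
\mathrm{Err}_t(r)\le C\Big(\sigma^6+\sigma^{-2}\sqrt{J_t(r)-\inf J_t}\Big).
$$
*In particular, this scheme has order three.*

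The proof is in Appendix B. For $r=\mathrm{Exp}(t\nabla f)$, the matrix $dr\,d_yV$ is symmetric up to the commutator of a curvature term of size $t^2$ with a Hessian term of size $t$.

### 3.2 A matching obstruction

The next result applies to all contractive schemes, whether or not they have the form (5).

**Theorem 2.** *Let $m\ge2$, and suppose that a contractive scheme on $\mathcal M$ has integer order $k\ge2$. Then the following hold at every $x\in\mathcal M$.*

*(a) The Hessian of $A\mapsto W(0,x,x,A)$ at $A=I$ is singular.*

*(b) There are local coordinates $p$ centered at $x$ and smooth functions $\lambda>0$ and $\phi$ such that*
$$
\lambda(p)\,G(p)=\frac{\partial^2\phi}{\partial p^2}(p)+O(|p|^{k-1}). \tag{7}
$$

By (a), the GRCAE does not have order two with any readout. By Lemma 2 below, its $O(\sigma^2)$ bound is therefore sharp. Condition (7) is no restriction for $k\le3$, as normal coordinates show. For $k=4$ it constrains the curvature.

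**Theorem 3.** *Suppose that some Pontryagin form of $g$ of positive degree is nonzero at some point. Then for every contractive scheme there are a smooth positive density and a constant $b>0$ such that every optimal family satisfies*
$$
\mathrm{Err}_t(r_t)\ge b\,\sigma^6\qquad\text{for all sufficiently small }\sigma .
$$

Theorems 2 and 3 are proved in Appendix C.

## 4 Case studies

The proofs for this section are in Appendix D.

### 4.1 Spheres and surfaces

Under constant curvature, replacing the logarithm by stereographic coordinates makes the second term of (6) vanish at the minimizer of the first.

**Theorem 4.** *Every closed manifold that is conformal to one of constant curvature has an exact contractive scheme.*

*On the unit sphere $\mathrm S^m\subset\mathbb R^{m+1}$ there is the following explicit version. Suppose that $t>0$ and that*
$$
t\,\mathrm{Hess}f+\Big(1-\frac{t^2}4|\nabla f|^2\Big)I+\frac{t^2}2\nabla f\,\nabla f^\top\succeq0 \tag{8}
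$$
*everywhere. Among Lipschitz maps with $r(x)\neq-x$ for all $x$, the objective*
$$
\int_{\mathrm S^m}\frac{2+(m-2)\sigma^2+\sigma^2\|dr\|_*}{1+x^\top r(x)}\,d\mu \tag{9}
$$
*has a unique minimizer. It satisfies*
$$
\nabla\log\rho_g(x)=\frac2{\sigma^2}\cdot\frac{(I-xx^\top)\,r(x)}{1+x^\top r(x)} .
$$

### 4.2 Positive-definite matrices and normal distributions

Consider $\mathrm P(n)$ with the affine-invariant metric and $\mathrm N(n)$ with the Fisher metric. Each has global coordinates $\eta$, ranging over a convex set, in which $G=\partial^2\phi/\partial\eta^2$ (see Amari & Nagaoka, 2000).

- For $\mathrm P(n)$, take $\eta=P$ and $\phi=-\log\det P$.
- For $\mathrm N(n)$, let $\eta=(\eta_1,\eta_2)$ be the first two moments, and take $\phi=-\frac12\log\det(\eta_2-\eta_1\eta_1^\top)$.

With $\theta=\partial\phi/\partial\eta$, define in these coordinates
$$
V=\eta(y)-\eta(x),\qquad c=\phi(y)-\phi(x)-\theta(x)\cdot V .
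$$
These spaces are not compact. We minimize over locally Lipschitz maps for which $|V|$, $c$ and both terms of (5) are $\mu$-integrable.

**Theorem 5.** *On $\mathrm P(n)$ or $\mathrm N(n)$, suppose that $f$ is smooth and that $\nabla f$ and $\mathrm{Hess}f$ are bounded in the Riemannian norm. For all positive $\sigma$ below a threshold depending only on $n$ and these bounds, the objective (1) with penalty $W_V$ has a unique minimizer. It satisfies*
$$
\theta(r(x))=\theta(x)+\sigma^2\,\frac{\partial\log\rho_g}{\partial\eta}(x).
$$

The optimal reconstruction is thus one step of mirror ascent (Beck & Teboulle, 2003) on the log-density. On $\mathrm P(n)$ it reads $r(P)=(P^{-1}-\sigma^2\,\partial f/\partial P)^{-1}$.

### 4.3 Shape spaces and the role of dimension

**Corollary 1.** *Let $\mathcal M$ be a closed manifold of dimension $m$.*

*(a) If $m\le2$, every metric admits an exact scheme.*

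*(b) If $m=3$, some metric admits no exact scheme.*

*(c) If $m\ge4$, the highest attainable order is three for a $C^\infty$-open and dense set of metrics.*

*(d) If a real Pontryagin class of positive degree is nonzero, the highest attainable order is three for every metric. This applies to the shape space of four or more planar landmarks.*

## 5 Conclusion

Among convex contractive autoencoders with pointwise readouts, the $O(\sigma^2)$ bias of the GRCAE can be improved to $O(\sigma^6)$ on every closed manifold. In dimension at least four it generically cannot be improved further. The results concern population objectives and say nothing about sampling error. The lower bound does not cover denoising objectives, nonconvex penalties, or readouts that differentiate $r$ or combine several values of $\sigma$. We have not determined the best order for generic three-dimensional metrics.

# Appendix

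## A From first-order conditions to global minimizers

Fix a contractive scheme and a density. A *smooth family* is a map $u_t(x)$, smooth in $(t,x)\in[0,t_0]\times\mathcal M$, with $u_0=\mathrm{id}$. Its *residual* $E_t$ is the Euler–Lagrange expression of (1). That is, the first variation of $J_t$ at $u_t$ in a direction $\dot u$ is $\int E_t(\dot u)\,d\mu$.

**Lemma 1.** *For every smooth family there are $a_1,C>0$ such that, for small $t$ and every Lipschitz $r$,*
$$
J_t(r)-J_t(u_t)\ge a_1\|\mathrm{dist}(r,u_t)\|_\mu^2-C\|E_t\|_\mu^2 .
$$

*Proof.* Write $u=u_t$, and add a constant to $W$ so that $W\ge0$. We will bound $J_t$ from below by a functional that contains no derivatives of $r$.

*Step 1: supporting planes.* For $y$ near $u(x)$, let $\bar A$ be $du_x$ followed by parallel transport along the short geodesic from $u(x)$ to $y$. Define $S:T_y\mathcal M\to T_x\mathcal M$ and a scalar $\alpha$ by
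$$
\partial_AW(t,x,y,\bar A)[A']=\mathrm{Tr}(SA'),\qquad \alpha=W(t,x,y,\bar A)-\mathrm{Tr}(S\bar A).
$$
There is $\delta_0>0$ such that, for small $t$ and $\mathrm{dist}(y,u(x))\le\delta_0$, both are smooth and $S$ is invertible. Convexity and (2) give
$$
W(t,x,y,A)\ge\alpha+\mathrm{Tr}(SOA) \tag{10}
$$
for every $A$ and every isometry $O$. By taking convex combinations, (10) holds for every $O$ of operator norm at most one.

*Step 2: a calibrating field.* For some fixed $\delta<\delta_0/2$, we construct a $C^3$ field $Z(t,x,y)\in T_x\mathcal M$ that vanishes for $\mathrm{dist}(y,u(x))\ge\delta$ and satisfies
$$
d_yZ=S\ \text{ at }y=u(x),\qquad \|S^{-1}d_yZ\|_{\rm op}\le1 . \tag{11}
$$

Use normal coordinates $v$ centered at $u(x)$. Write
$$
S(v)=S(0)\big(I+B(v)+O(|v|^2)\big),\qquad B(v)_{ij}=\textstyle\sum_lB_{ijl}v_l .
$$
Put $\beta_{ijl}=B_{ijl}+B_{jil}$ and
$$
\Gamma_{ijl}=\tfrac12(\beta_{ijl}+\beta_{ilj}-\beta_{jli}),\qquad \Gamma(v)_{ij}=\textstyle\sum_l\Gamma_{ijl}v_l .
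$$
Then $\Gamma_{ijl}$ is symmetric in $j,l$, and $\Gamma(v)-B(v)$ is skew-symmetric. With $s=|v|^2/\delta^2$ and $\zeta(s)=(1-s)_+^4$, set
$$
Z=\zeta(s)\,S(0)\big(v+\tfrac12\Gamma(v)v\big).
$$
This does not depend on the orthonormal frame at $u(x)$, so it is globally defined and $C^3$ in $(t,x,y)$. The first part of (11) is immediate.

For the second part, let $0\le s\le1$ and $D=\zeta I+2\zeta'vv^\top/\delta^2$. Then $D=I+O(s)$. The eigenvalues of $D$ are $(1-s)^4$ and $(1-s)^3(1-9s)$. We have $(1-s)^2|1-9s|\le1$ on $[0,1]$: this is clear for $s\le1/9$, and the maximum on $[1/9,1]$ is $2048/2187$. Hence $\|D\|_{\rm op}\le1-s$.

Since $|v|^2=\delta^2s$ and $|v|s\le\delta s$, differentiating $Z$ gives
$$
\begin{aligned}
S^{-1}d_yZ&=\big(I-B(v)+O(|v|^2)\big)\big(D+\Gamma(v)+O(|v|s)\big)\\
&=D\big(I+\Gamma(v)-B(v)\big)+O(\delta s),
\end{aligned}
$$
with constants independent of $\delta$, $t$ and $x$. By skew-symmetry, $I+\Gamma(v)-B(v)$ has norm $1+O(|v|^2)$. The metric at $v$ is $I+O(|v|^2)$. Therefore $\|S^{-1}d_yZ\|_{\rm op}\le1-s+O(\delta s)$, which is at most one once $\delta$ is fixed small enough.

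*Step 3: comparison.* Let $\chi\in[0,1]$ be a smooth cutoff in $\mathrm{dist}(y,u(x))$, equal to one up to $\delta$ and to zero beyond $2\delta$. By (10), (11) and $W\ge0$,
$$
W(t,x,y,A)\ge\chi\alpha+\mathrm{Tr}(d_yZ\,A)
$$
for all $y$ and $A$, with equality at $(u(x),du_x)$. Between distances $\delta$ and $2\delta$ we have used (10) with $O=0$. Applying (4) to $Z$ yields
$$
J_t(r)\ge\int H(x,r(x))\,d\mu,\qquad H=c+t\big(\chi\alpha-\mathrm{div}_xZ-df(Z)\big),
$$
with equality at $r=u$. The two sides thus have the same first variation at $u$, so $d_yH(x,u(x))=E_t(x)$.

The Hessian of $c(x,\cdot)$ at $x$ is at least $2ag$, and $H-c$ is $O(t)$ in $C^2$ as a function of $y$. So for small $t$, the Hessian of $H(x,\cdot)$ is at least $ag$ on a geodesically convex ball of fixed radius $\delta_1$ about $x$. This ball contains $u(x)$. Outside it, $H(x,y)-H(x,u(x))\ge a\delta_1^2-O(t)$. Since $\mathcal M$ has finite diameter, there is $a_1>0$ such that
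$$
H(x,y)-H(x,u(x))\ge2a_1\,\mathrm{dist}(y,u(x))^2-|E_t(x)|\,\mathrm{dist}(y,u(x))
$$
for all $y$. Young's inequality and integration finish the proof. □

**Lemma 2.** *For every $N\ge1$ there is a smooth family $u_t$ with $E_t=O(t^{N+1})$, and every optimal family satisfies $\|\mathrm{dist}(r_t,u_t)\|_\mu=O(t^{N+1})$.*

*Consequently, if a scheme does not have integer order $k$, there are a density and $b>0$ such that every optimal family has $\mathrm{Err}_t(r_t)\ge b\,t^{k-1}$ for small $t$.*

*Proof.* Take $u_t(x)=\mathrm{Exp}_x\big(\sum_{j=1}^Nt^jv_j(x)\big)$. The residual is $d_yc(x,u_t)$ plus $t$ times a smooth function of $t$, $x$ and the 2-jet of $u_t$. Transport it to $x$ and expand in $t$. The constant term vanishes. The coefficient of $t^j$ is $\mathrm{Hess}_yc(x,x)\,v_j$ plus terms determined by $v_1,\dots,v_{j-1}$. This Hessian is invertible, so smooth fields $v_j$ can be chosen recursively to cancel all coefficients through $t^N$. Lemma 1 then gives the distance bound.

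Since $\Psi$ is Lipschitz in $y$, the score estimates of $r_t$ and $u_t$ differ by $O(t^N)$ in $L^2(\mu)$. As $N$ is arbitrary, the field $t^{-1}\Psi(t,\cdot,r_t)-df$ has an asymptotic expansion $\sum_{j\ge-1}t^je_j$ in $L^2(\mu)$. Its coefficients do not depend on the optimal family. If order $k$ fails, then for some density the first nonzero coefficient has index at most $k-1$. □

In particular, an exact scheme has every order.

## B Proof of Theorem 1

Let $u_t=\mathrm{Exp}(t\nabla f)$, so that $V(x,u_t(x))=t\nabla f(x)$ for small $t$. We show that $E_t=O(t^4)$.

In the variable $v=\mathrm{Log}_xy$, the first integrand of (6) is $\frac12|v|^2-t\,df(v)$. It is stationary at $v=t\nabla f$, so it contributes nothing to $E_t$.

Near the diagonal, $V=-\nabla_xc$. Differentiating $V(x,u_t(x))=t\nabla f(x)$ covariantly therefore gives
$$
d_yV\,du_t=T,\qquad T=\mathrm{Hess}_xc+t\,\mathrm{Hess}f .
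$$
The operator $T$ is symmetric and equals $I+O(t)$. By the Jacobi equation,
$$
(d_yV)^{-1}=(d\,\mathrm{Exp}_x)_{t\nabla f}=\Pi L,\qquad L=I+O(t^2),
$$
where $\Pi$ is parallel transport from $x$ to $u_t(x)$. Hence $X=du_t\,d_yV$ satisfies
$$
\Pi^{-1}X\,\Pi=LTL^{-1}=T+[L-I,\,T-I]\,L^{-1}=T+O(t^3).
$$

The function gap is smooth near $I$. Its gradient vanishes at symmetric positive-definite matrices, because these are minima. So $\nabla\mathrm{gap}(X)=O(t^3)$. Being smooth in $(t,x)$, this gradient equals $t^3$ times a smooth field, and its $x$-derivatives are also $O(t^3)$.

The first variation of the second term of (6) is $t\int\langle\nabla\mathrm{gap}(X),\dot X\rangle\,d\mu$. In local orthonormal frames, $\dot X$ is linear in $\dot u$ and its first derivatives, with coefficients smooth in $(t,x)$. One integration by parts gives $E_t=O(t^4)$.

Lemma 1 now yields
$$
\|\mathrm{dist}(r,u_t)\|_\mu\le C\big(t^4+\sqrt{J_t(r)-\inf J_t}\big).
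$$
The readout is Lipschitz in $y$ and equals $t\,df$ along $u_t$. Dividing by $t$ proves the theorem. □

## C Proofs of Theorems 2 and 3

Assume that the scheme has order $k\ge2$. We work in a coordinate chart, sum over repeated indices, and write $\langle\cdot,\cdot\rangle$ for the Frobenius product.

### C.1 The first-order conditions in readout coordinates

Take the family $u_t$ of Lemma 2 with $N=k$. The smooth field $\Psi(t,x,u_t(x))-t\,df(x)$ is $O(t^{k+1})$ in $L^2(\mu)$. Its Taylor coefficients in $t$ through degree $k$ therefore vanish, so
$$
\Psi(t,x,u_t(x))=t\,df(x)+t^{k+1}\cdot(\text{a smooth field}). \tag{12}
$$
The first two coefficients give $\Psi(0,x,x)=0$ and $\partial_t\Psi+\partial_y\Psi\,v_1=df(x)$, with the derivatives taken at $(0,x,x)$. The covector $df(x)$ is arbitrary, and $\Psi$ does not depend on $f$. Hence $\partial_y\Psi(0,x,x)$ is invertible.

We can thus solve $p=\Psi(t,x,y)$ locally as $y=Y(t,x,p)$, with $Y(0,x,0)=x$. We use $p(x)$ as the unknown and put $q_{ij}=\partial_jp_i$. Define
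$$
\begin{gathered}
\hat c=\sqrt{\det G(x)}\;c(x,Y),\qquad F=\sqrt{\det G(x)}\;W(t,x,Y,Y_x+Y_pq),\\
\Sigma=\frac{\partial F}{\partial q},\qquad \Lambda=Y_p^{-1}Y_x,\qquad \gamma=Y_p^\top G(Y)\,Y_p .
\end{gathered}
$$
The function $F$ is convex in $q$, and $\Sigma$ is invertible at $(t,p,q)=0$. For fixed $x$, the matrix $\gamma(0,x,p)$ is the metric $g$ in the coordinates $p\mapsto Y(0,x,p)$, which are centered at $x$.

The Lagrangian is $(\hat c+tF)e^f$. At $p=t\,\partial f$, its Euler–Lagrange expression divided by $e^f$ is
$$
\mathcal E_i=\frac{\partial\hat c}{\partial p_i}-\Sigma_{ij}p_j+t\Big(\frac{\partial F}{\partial p_i}-\frac{\partial\Sigma_{ij}}{\partial x^j}-\frac{\partial\Sigma_{ij}}{\partial p_l}q_{lj}-\frac{\partial\Sigma_{ij}}{\partial q_{ln}}z_{lnj}\Big), \tag{13}
$$
where $q=t\,\partial^2f$ and $z=t\,\partial^3f$. As a function of $(t,x,p,q,z)$, the expression (13) does not depend on $f$. By (12) and $E_t=O(t^{k+1})$,
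$$
\mathcal E(t,x,t\,\partial f,t\,\partial^2f,t\,\partial^3f)=O(t^{k+1}).
$$

At a given point, the first three derivatives of $f$ are arbitrary symmetric tensors. Restrict $q$ and $z$ to symmetric tensors and expand $\mathcal E$ in $(t,p,q,z)$. Each homogeneous Taylor polynomial of degree at most $k$ vanishes on the hyperplane $t=1$, and hence vanishes identically.

From now on, quantities are evaluated at $q=z=0$ unless $q$ is displayed. Write $O_j$ for a smooth function of $(t,x,p)$ that is $O((t+|p|)^j)$ at each $x$. Equivalently, its Taylor coefficients in $(t,p)$ of degree below $j$ vanish for all $x$. This property is preserved by differentiation in $x$. We have shown that
$$
\text{the derivatives of }\mathcal E\text{ in symmetric directions of }q\text{ or }z\text{ are }O_k. \tag{14}
$$

For a matrix $Q$, let $K(Q)$ be the derivative of $\Sigma$ with respect to $q$ in the direction $Q$. The bilinear form $\langle K(Q),Q'\rangle$ is the Hessian of $F$ in $q$. It is symmetric and positive semidefinite.

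### C.2 The derivative of the penalty is conformal to the metric

**Lemma 3.** *For every symmetric $Q$ we have $K(Q)=O_{k-1}$. Moreover, $\Sigma=\lambda\gamma+O_{k-1}$ for a smooth scalar $\lambda$ that is nonzero near $(t,p)=0$.*

*Proof.* Fix a Euclidean unit vector $\xi$, and write $K=K(\xi\xi^\top)$.

*Step 1: consequences of accuracy.* Apply (14) in the direction $z=\xi\otimes\xi\otimes\xi$ and divide by $t$. This gives
$$
K\xi=O_{k-1}. \tag{15}
$$
In particular, $\langle K(\xi\xi^\top),\xi\xi^\top\rangle=O_{k-1}$ for every $\xi$. The Cauchy–Schwarz inequality for the Hessian then gives $\langle K,\xi'\xi'^\top\rangle=O_{k-1}$ for every $\xi'$. Therefore
$$
K+K^\top=O_{k-1}. \tag{16}
$$
At $(t,p)=0$ the semidefinite Hessian vanishes on $\xi\xi^\top$, because $k\ge2$. So $K=0$ there.

*Step 2: consequences of invariance.* We use an argument familiar from frame-indifferent elasticity (see Ciarlet, 1988). By (2), $F$ is unchanged when $\Lambda+q$ is multiplied on the left by $\gamma^{-1/2}U\gamma^{1/2}$ with $U$ orthogonal. Convexity then gives $\langle X,U\rangle\le\mathrm{Tr}\,X$ for all such $U$, where
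$$
X=\gamma^{-1/2}\,\Sigma(q)\,(\Lambda+q)^\top\gamma^{1/2}.
$$
Maximizing over $U$ shows that $\mathrm{gap}(X)=0$. Multiplying $X$ by $\gamma^{-1/2}$ on both sides, we conclude that, for all small $q$,
$$
\gamma^{-1}\Sigma(q)\,(\Lambda+q)^\top\ \text{ is symmetric positive semidefinite.} \tag{17}
$$
Differentiating at $q=0$ in the direction $\xi\xi^\top$ shows that
$$
\gamma^{-1}K\Lambda^\top+\gamma^{-1}\Sigma\,\xi\xi^\top\ \text{ is symmetric.} \tag{18}
$$

Let $\nu$ be the component of $\gamma^{-1}\Sigma\xi$ orthogonal to $\xi$. The skew part of the second term of (18) is $\frac12(\nu\xi^\top-\xi\nu^\top)$. Hence
$$
|\nu|\le C|K|. \tag{19}
$$
At $(t,p)=0$ this gives $\nu=0$ for every $\xi$. So $\gamma^{-1}\Sigma=\lambda_0I$ there, with $\lambda_0\ne0$ because $\Sigma$ is invertible. At the same point $\Lambda=Y_p^{-1}$ is invertible, so (17) shows that $\lambda_0\Lambda$ is symmetric positive definite. By continuity there is $\kappa>0$ such that, near $(t,p)=0$,
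$$
|\langle\gamma^{-1}\omega\Lambda^\top,\omega\rangle|\ge\kappa|\omega|^2\qquad\text{for all matrices }\omega. \tag{20}
$$

*Step 3: the skew part of $K$.* Let $\omega=\frac12(K-K^\top)$ and $\varepsilon=(t+|p|)^{k-1}$. Pair (18) with $\omega$. Since $\xi^\top\omega\xi=0$, we obtain
$$
\langle\gamma^{-1}K\Lambda^\top,\omega\rangle+\nu^\top\omega\xi=0 .
$$
By (15) and (16), both $K-\omega$ and $\omega\xi$ are $O(\varepsilon)$. Together with (19) and (20), this gives
$$
\kappa|\omega|^2\le C\varepsilon|\omega|+C\varepsilon(|\omega|+\varepsilon).
$$
Thus $\omega=O(\varepsilon)$, and so $K=O_{k-1}$. The matrices $\xi\xi^\top$ span the symmetric matrices, which proves the first claim.

Now (19) gives $\nu=O_{k-1}$ for every $\xi$. Taking $\xi=e_i$ shows that the off-diagonal entries of $\gamma^{-1}\Sigma$ are $O_{k-1}$. Taking $\xi=(e_i+e_j)/\sqrt2$ shows the same for differences of its diagonal entries. The second claim follows with $\lambda=\mathrm{Tr}(\gamma^{-1}\Sigma)/m$. □

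### C.3 Proof of Theorem 2

At $(t,p)=0$ we have $K(\xi\xi^\top)=0$. So the Hessian of $W$ annihilates the nonzero matrix $Y_p\xi\xi^\top$, which proves (a).

For (b), apply (14) to (13) in a symmetric direction $Q$ of $q$:
$$
-K(Q)_{ij}p_j+t\Big(\frac{\partial\Sigma_{lj}}{\partial p_i}Q_{lj}-\frac{\partial K(Q)_{ij}}{\partial x^j}-\frac{\partial\Sigma_{ij}}{\partial p_l}Q_{lj}\Big)=O_k .
$$
By Lemma 3, both $K(Q)p$ and $t\,\partial_xK(Q)$ are $O_k$. Dividing what remains by $t$ gives
$$
\Big(\frac{\partial\Sigma_{lj}}{\partial p_i}-\frac{\partial\Sigma_{ij}}{\partial p_l}\Big)Q_{lj}=O_{k-1}.
$$

Fix $x$, set $t=0$, and let $h(p)=\lambda\gamma$. This matrix is symmetric, and $\Sigma=h+O(|p|^{k-1})$ by Lemma 3. Write $\partial_i=\partial/\partial p_i$. Since $Q$ is an arbitrary symmetric matrix,
$$
2\,\partial_ih_{lj}-\partial_lh_{ij}-\partial_jh_{il}=O(|p|^{k-2}).
$$
So $\partial_ih_{lj}$ agrees with its full symmetrization up to $O(|p|^{k-2})$.

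Let $\bar h$ be the Taylor polynomial of $h$ of degree $k-2$. Its first derivatives have degree less than $k-2$, so $\partial_i\bar h_{lj}$ is exactly symmetric in all three indices. Two applications of the Poincaré lemma give $\bar h=\partial^2\phi/\partial p^2$. After changing the signs of $\lambda$ and $\phi$ if necessary, this is (7). □

### C.4 Proof of Theorem 3

We use two published facts.

1. The Pontryagin forms of the Levi-Civita connection are unchanged by a conformal change of the metric (Avez, 1970; Chern & Simons, 1974).
2. They vanish for every metric that is the Hessian of a function in some local coordinates (Amari & Armstrong, 2014, Theorem 3).

Suppose that a scheme has order four, and fix $x$. By (7), $g$ has the same 2-jet at $x$ as the metric $\lambda^{-1}\partial^2\phi/\partial p^2$. The two metrics therefore have the same curvature tensor and the same Pontryagin forms at $x$. By the two facts, these forms vanish. Since $x$ is arbitrary, this contradicts the hypothesis. Hence no scheme has order four, and Lemma 2 gives the lower bound $bt^3=b\sigma^6$. □

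## D Details for Section 4

Theorems 4 and 5 both follow from (6). Suppose that $u(x)$ is the unique minimizer of $c-t\,df(V)$ for each $x$, and that $du\,d_yV$ is symmetric positive semidefinite. Then $u$ minimizes both terms of (6), so it is the unique minimizer of $J_t$.

### D.1 Proof of Theorem 4

Let $g_0$ be conformal to $g$, with curvature $1$, $0$ or $-1$, and let $d$ be its distance function. Near the diagonal, let $V(x,y)$ point along the $g_0$-geodesic from $x$ to $y$, with $g_0$-length $2\tan(d/2)$, $d$ or $2\tanh(d/2)$, respectively.

As a function of $y$, this is the stereographic, Euclidean or Poincaré-ball chart centered at $x$. So $d_yV$ is conformal, and it equals $I$ on the diagonal. As a function of $x$, it is the $g_0$-gradient of a function of $d$. So $\nabla^0_xV$ is symmetric, and it equals $-I$ on the diagonal.

Extend $V$ smoothly to $\mathcal M\times\mathcal M$. Let $c$ equal $\frac12|V|_{g_0}^2$ near the diagonal, extended continuously and positively elsewhere. Take $W=W_V$ and $\Psi=g_0(V,\cdot)$.

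For small $t$, the function $c-t\,df(V)$ is positive outside a fixed neighborhood of the diagonal. Inside that neighborhood it has a unique minimizer $u(x)$, with nonpositive value, determined by $\Psi=t\,df$. Differentiating $V(x,u(x))=t\nabla^0f$ gives
$$
T:=d_yV\,du=t\,\mathrm{Hess}^0f-\nabla^0_xV .
$$
This operator is symmetric and equals $I+O(t)$. Conjugation by a conformal linear map preserves symmetry and positivity, so $du\,d_yV=(d_yV)^{-1}T\,d_yV$ is symmetric positive definite. The scheme is therefore exact.

On $\mathrm S^m$ we can use these formulas for all $y\ne-x$:
$$
V=\frac{2(I-xx^\top)y}{1+x^\top y}=2\nabla_x\log(1+x^\top y),\qquad c=\tfrac12|V|^2 .
$$
The map $y\mapsto V$ is a conformal bijection onto $T_x\mathrm S^m$, with scale factor
$$
\tau=\frac2{1+x^\top y}=1+\tfrac14|V|^2 .
$$
From $\mathrm{Hess}_x(x^\top y)=-(x^\top y)I$ we obtain
$$
\nabla_xV=-\big(1-\tfrac14|V|^2\big)I-\tfrac12VV^\top,\qquad \mathrm{div}_xV=-m+(m-2)(\tau-1).
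$$
Hence
$$
c+tW_V=\tau\big(2+(m-2)t+t\|dr\|_*\big)+\text{const},
$$
which is twice the integrand of (9) plus a constant. Identity (6) applies, because the graph of each competitor is a compact subset of the domain of $V$. The pointwise minimizer is given by $V=t\nabla f$, and there $T$ is the matrix in (8). □

### D.2 Proof of Theorem 5

Congruences act transitively on $\mathrm P(n)$, and invertible affine maps of $\mathbb R^n$ act transitively on $\mathrm N(n)$. These actions are affine in $\eta$ and change $\phi$ by constants. They are therefore isometries, and $V$, $c$ and $\theta(y)-\theta(x)$ are equivariant. Both spaces are homogeneous, and hence complete.

Identity (4) holds for every competitor. To see this, multiply $\rho_gV(x,r(x))$ by compactly supported Lipschitz cutoffs that increase to one and whose gradients tend uniformly to zero. Then pass to the limit, using the assumed integrability and the bound on $\nabla f$. So (6) holds as well.

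The function $c-t\,df(V)$ is strictly convex in $\eta(y)$. It is stationary exactly when
$$
\theta(y)=\theta(x)+t\,\frac{\partial f}{\partial\eta}(x). \tag{21}
$$
At one base point, the inverse function theorem solves (21) whenever $t|\nabla f|$ is small. By equivariance, the same threshold works at every point. This gives a smooth map $u$ with uniformly bounded displacement.

In the coordinates $\eta$ we have $d_yV=I$, and differentiating (21) gives
$$
G(u(x))\,du=G(x)+t\,\frac{\partial^2f}{\partial\eta^2}.
$$
The difference between $\partial^2f/\partial\eta^2$ and $\mathrm{Hess}f$ is an invariant tensor contracted with $df$, so it is bounded. For small $t$, the right side is therefore symmetric positive definite. This says that $du\,d_yV$ is self-adjoint and positive for the metric at $u(x)$.

By equivariance, $|V|$ and all terms of the objective are bounded along $u$. So $u$ is a competitor, and it is the unique minimizer. □

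### D.3 Proof of Corollary 1

(a) Circles are flat, and every closed surface is conformal to one of constant curvature by uniformization. Apply Theorem 4.

(b) We adapt the jet count of Amari & Armstrong (2014). An exact scheme has every order. By Theorem 2, for every $j$ the $j$-jet of $g$ at a point is then that of a conformally Hessian metric. Such jets depend smoothly on the jets of five functions of three variables, each taken to order at most $j+2$: the three coordinates, $\phi$ and $\lambda$. This gives at most $5\binom{j+5}3$ parameters.

The space of $j$-jets of metrics has dimension $6\binom{j+3}3$, which is larger for $j=40$. So conformally Hessian 40-jets form a set of measure zero. A metric whose 40-jet at some point lies outside this set admits no exact scheme.

(c) The first Pontryagin form at a point is a quadratic polynomial in the curvature tensor. For $m\ge4$ this polynomial is not identically zero, as $\mathbb{CP}^2\times\mathbb R^{m-4}$ shows. Every small change of the curvature tensor at a point is realized by a small change of the metric, obtained by adding a cut-off quadratic term in normal coordinates. Hence the metrics whose first Pontryagin form is nonzero somewhere are dense, and they clearly form an open set. Apply Theorems 1 and 3.

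(d) A form representing a nonzero cohomology class cannot vanish identically, so Theorems 1 and 3 apply to every metric. The shape space of $n+2$ planar landmarks is $\mathbb{CP}^n$ (Kendall, 1984). Its first Pontryagin class is $n+1$ times the square of a generator of $H^2$, and this is nonzero for $n\ge2$ (Milnor & Stasheff, 1974). □
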